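\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\e}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\s}{\boldsymbol{\sigma}}
\newcommand{\bt}{\boldsymbol{\tau}}
\newcommand{\br}{\boldsymbol{\rho}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bg}{\boldsymbol{g}}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{Remark}{Remark}[section]
\numberwithin{equation}{section}

\title{Disorder chaos in the spherical model\\ by analytic continuation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the disorder chaos theorem of Chen, Hsieh, Hwang and Sheu for the spherical mixed even-spin model with an arbitrary external field. If the disorders of two copies of the model have correlation $0<t<1$, then their overlap concentrates exponentially at one value, and every other value has a free energy cost. We first treat small negative $t$, where a replica symmetric interpolation suffices, and then continue the moments of the overlap analytically in $t$. The only result quoted from spin glass theory is the Crisanti--Sommers formula for one system. From it we use only that the free energy has a limit which is nondecreasing and concave in the square of the field.
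\end{abstract}

\section{Introduction and main results}

A spin glass is chaotic in disorder if a slight resampling of its interactions forces the overlap between the old and the new system to be essentially constant. For Ising spins with even interactions, this was proved by Chatterjee \cite{Cha} without external field, and by Chen \cite{Chen} with a field, along lines proposed by Talagrand \cite[Section 15.7]{TalII}. Chen, Hsieh, Hwang and Sheu \cite{CHHS} proved it for the spherical model with any field, and Chen and Sen \cite{CS} treated the spherical ground state. The proofs known to us that allow a field all rest on a replica symmetry breaking bound for two coupled systems \cite{Tal06,PT}. In \cite{CHHS}, this bound is evaluated through a recursion of Gaussian integrals and is then analyzed using the optimality conditions for the functional order parameter. At zero field there are softer arguments, due to Chatterjee \cite{Cha} and, for Ising ground states, to Eldan \cite{Eld}.

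The purpose of this paper is to prove the results of \cite{CHHS}, for every external field, by an argument of the softer kind. It needs no replica symmetry breaking bound for the coupled system and no information about the order parameter, not even its existence.

We begin with the model. Let $\lambda_N$ be the uniform probability measure on the sphere $S_N=\{\s\in\mathbb{R}^N:\|\s\|^2=N\}$. Write $R(\s,\bt)=N^{-1}\s\cdot\bt$ and $R_{1,2}=R(\s^1,\s^2)$. For each $N\geq1$, let $X_N$ be a centered Gaussian process on $S_N$ with
$$
\e X_N(\s^1)X_N(\s^2)=N\xi(R_{1,2}).
$$
As in \cite{CHHS}, we assume that $\xi$ is even and convex on $[-1,1]$, with $\xi''>0$ on $(0,1]$ and $\xi'''\geq0$ on $[0,1]$. For $h\in\mathbb{R}$, the Hamiltonian, the partition function and the Gibbs measure are
$$
-H_N(\s)=X_N(\s)+h\sum_{i\leq N}\sigma_i,\qquad Z_N(h)=\int e^{-H_N}d\lambda_N,\qquad dG_N=\frac{e^{-H_N}}{Z_N(h)}d\lambda_N.
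$$
Put $p_N(h)=N^{-1}\e\log Z_N(h)$. The Crisanti--Sommers formula \cite{CrS}, proved by Talagrand \cite{Tal06}, states that
\begin{equation}\label{cs}
p(h):=\lim_{N\to\infty}p_N(h)=\inf_{x,b}\mathcal{P}(x,b).
\end{equation}
The infimum is over distribution functions $x$ on $[0,1]$ and numbers $b>\max\{1,d(0)\}$, where $d(q)=\int_q^1\xi''(r)x(r)dr$ and\footnote{The factor $q$ in the last integral is missing from the display in the version of \cite{CHHS} that we consulted. The terms not involving $h$ play no role below.}
$$
\mathcal{P}(x,b)=\frac12\Bigl(\frac{h^2}{b-d(0)}+\int_0^1\frac{\xi''(q)}{b-d(q)}dq+b-1-\log b-\int_0^1q\xi''(q)x(q)dq\Bigr).
$$
Each $\mathcal{P}(x,b)$ is an increasing affine function of $h^2$. Hence
\begin{equation}\label{concave}
p(h)=P(h^2)\quad\text{for a nondecreasing concave function $P$ on $[0,\infty)$.}
\end{equation}
This is the only feature of the formula that we use.

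Now let $X_N^1,X_N^2$ be jointly Gaussian copies of $X_N$ with
$$
\e X_N^1(\s^1)X_N^2(\s^2)=tN\xi(R_{1,2}).
$$
Such a pair exists for every $t\in[-1,1]$: take $X_N^2=tX_N^1+\sqrt{1-t^2}X_N'$, with $X_N'$ an independent copy. Let $H_N^j$ and $G_N^j$ be the Hamiltonian and the Gibbs measure built from $X_N^j$ and $h$. We write $\la\cdot\ra$ for the average over $(\s^1,\s^2)$ under $G_N^1\times G_N^2$, and $\nu_t$ for the probability measure $\e\la\cdot\ra$. The two results of \cite{CHHS} are as follows.

\begin{Theorem}\label{thm1}
Let $\xi$ be as above, $h\in\mathbb{R}$ and $0<t<1$. For $u\in[-1,1]$ and $\alpha>0$, put
$$
p_{N,u,\alpha}=\frac1N\e\log\int_{|R_{1,2}-u|<\alpha}e^{-H_N^1(\s^1)-H_N^2(\s^2)}d\lambda_N(\s^1)d\lambda_N(\s^2).
$$
There is $u^*\in[0,1)$ such that every $u\neq u^*$ satisfies
$$
\limsup_{\alpha\downarrow0}\limsup_{N\to\infty}p_{N,u,\alpha}<2\inf_{x,b}\mathcal{P}(x,b).
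$$
\end{Theorem}

\begin{Theorem}\label{thm2}
Under the same assumptions and with the same $u^*$, for every $\varepsilon>0$ there is $K>0$ such that, for all $N\geq1$,
$$
\e\la\mathbf{1}_{\{|R_{1,2}-u^*|>\varepsilon\}}\ra\leq Ke^{-N/K}.
$$
\end{Theorem}

The plan of proving chaos for weakly correlated disorders and then propagating it in $t$ is Chatterjee's \cite{Cha}. Eldan \cite{Eld} follows it too and, as we do, uses the free energy formula only through its regularity in the field. Our interpolation is the quadratic replica coupling of Guerra and Toninelli \cite{GT}.

Two further ideas, which we have not seen used for this problem, deal with the field. The first is to take $t$ negative. The interpolation trades correlation between the disorders for correlation between the two external fields. These fields are already identical, so their correlation cannot be raised, but for $t<0$ it needs to be lowered. The second concerns the propagation. The log-convexity used in \cite{Cha,Eld} applies to moments about zero, whereas we need moments about a center that moves with $t$. These are still bounded holomorphic functions of $t$, so the two-constants theorem applies to them, and it carries estimates from negative to positive $t$.

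In exchange for its brevity, the argument does not give the explicit upper bound on the coupled free energy found in \cite{CHHS}. It also uses \eqref{cs} for both theorems, while \cite{CHHS} invokes it for the second.

Section 2 proves concentration of the overlap for small negative $t$. In Section 3 we construct $u^*$, prove Theorem \ref{thm2}, and deduce Theorem \ref{thm1} by Jensen's inequality.

\section{The Guerra--Toninelli interpolation}

This section is devoted to the following statement.

\begin{Proposition}\label{negative}
There are an interval $I=[-t_0,0]$ with $0<t_0<1$, a constant $\chi\in[0,1]$, and numbers $u_t\in[0,1]$ with
\begin{equation}\label{fixed}
u_t=\chi^2\bigl(h^2+t\xi'(u_t)\bigr),\qquad t\in I,
\end{equation}
such that the following holds. For every $\delta>0$ there is $c>0$ such that, for all large $N$,
$$
\sup_{t\in I}\nu_t\bigl(|R_{1,2}-u_t|>\delta\bigr)\leq e^{-cN}.
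$$
\end{Proposition}

We use two standard facts. The first is Gaussian concentration \cite[Appendix]{Pan}. If $Y$ is a centered Gaussian process with variance at most $V$, and $\mu$ is a finite nonzero measure, then $\Phi=\log\int e^Yd\mu$ satisfies
\begin{equation}\label{conc}
\p(|\Phi-\e\Phi|\geq r)\leq2e^{-r^2/(4V)},\qquad r>0.
\end{equation}
In particular, $N^{-1}\log Z_N(y)\to p(y)$ in $L^1$ for every $y$. The second is that a coordinate $\omega_n$ of a uniform unit vector in $\mathbb{R}^n$ satisfies
\begin{equation}\label{sphere}
\e\omega_n^{2j}=\frac{(2j-1)!!}{n(n+2)\cdots(n+2j-2)}\leq\e\Bigl(\frac{\zeta}{\sqrt n}\Bigr)^{2j},\qquad j\geq1,
\end{equation}
where $\zeta$ is standard Gaussian.

Fix $h$ and define, using the right derivative of $P$,
$$
\chi=2P_+'(h^2),\qquad m=\chi h.
$$

\begin{Lemma}\label{field}
We have $0\leq\chi\leq1$, $|m|\leq1$ and
\begin{equation}\label{parabola}
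p(h+y)\leq p(h)+my+\frac{y^2}{2},\qquad y\in\mathbb{R}.
\end{equation}
\end{Lemma}

\begin{proof}
At zero field, rotation invariance gives $\e G_N=\lambda_N$. By Jensen's inequality and \eqref{sphere},
$$
p_N(y)-p_N(0)\leq\frac1N\log\e e^{Ny\omega_N}\leq\frac{y^2}2.
$$
Thus $P_+'(0)\leq1/2$, and \eqref{concave} gives $0\leq\chi\leq1$. The tangent line to $P$ at $h^2$ gives $p(h+y)\leq p(h)+\chi(2hy+y^2)/2$, which implies \eqref{parabola}. Finally, $p$ is $1$-Lipschitz, so $-|y|\leq my+y^2/2$ for all $y$. This forces $|m|\leq1$.
\end{proof}

The next lemma treats the starting point of the interpolation: two independent systems whose fields point in different directions.

\begin{Lemma}\label{independent}
Let $\bv^1,\bv^2\in S_N$ and $s=R(\bv^1,\bv^2)$. Let $X_N^1,X_N^2$ be independent, and let $\la\cdot\ra$ refer here to the Hamiltonians $-H_N^j(\s)=X_N^j(\s)+h\bv^j\cdot\s$. Put $\F(f)=N^{-1}\e\log\la e^{Nf}\ra$. Then, uniformly in $\bv^1,\bv^2$,
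$$
\lim_{N\to\infty}\F\Bigl(\frac{(R_{1,2}-m^2s)^2}{64}\Bigr)=0.
$$
\end{Lemma}

\begin{proof}
Write $\s^j=M_j\bv^j+\br^j$ with $\br^j\perp\bv^j$. Then $|M_j|\leq1$ and
$$
R_{1,2}=M_1M_2s+R(\br^1,\s^2)+M_1R(\bv^1,\br^2).
$$
Hence $|R_{1,2}-m^2s|\leq\sum_{i\leq4}|W_i|$, where
$$
W_1=M_1-m,\quad W_2=M_2-m,\quad W_3=R(\br^1,\s^2),\quad W_4=R(\bv^1,\br^2).
$$
Since $\F$ is monotone and convex, the quantity in the lemma lies between $0$ and $\frac14\sum_{i\leq4}\F(W_i^2/4)$. We show that each term tends to zero.

Let $i\in\{1,2\}$. By rotation invariance we may take $\bv^i=(1,\ldots,1)$, so that $\la e^{NyW_i}\ra=e^{-Nmy}Z_N(h+y)/Z_N(h)$. Let $T$ be a finite $\eta$-net of $[-1,1]$. Choosing $y\in T$ within $\eta$ of $W_i/2$ shows that
$$
e^{NW_i^2/4}\leq e^{N\eta^2}\sum_{y\in T}e^{N(yW_i-y^2)}.
$$
The $L^1$ convergence of the free energy and \eqref{parabola} now give
$$
\limsup_{N\to\infty}\F(W_i^2/4)\leq\eta^2+\max_{y\in T}\bigl(p(h+y)-p(h)-my-y^2\bigr)\leq\eta^2,
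$$
and $\eta>0$ is arbitrary.

Let $i\in\{3,4\}$. Under $\e\la\cdot\ra$, the configurations $\s^1,\s^2$ are independent, and the law of $\s^j$ is invariant under orthogonal maps fixing $\bv^j$. So $W_i$ has the law of $\omega_{N-1}$ times an independent factor in $[0,1]$. By Jensen's inequality and \eqref{sphere}, for $N\geq3$,
\[
\F(W_i^2/4)\leq\frac1N\log\e\exp\frac{N\zeta^2}{4(N-1)}\leq\frac{\log2}N.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{negative}]
Put $L=\max_{[-1,1]}|\xi''|$, $\kappa=1/128$ and $t_0=\min\{1/2,\kappa/L\}$. For $t\in I$, choose $s\in[0,1]$ with
\begin{equation}\label{choice}
h^2(1-s)+t\xi'(m^2s)=0.
\end{equation}
This is possible because the left side is $h^2\geq0$ at $s=0$ and $t\xi'(m^2)\leq0$ at $s=1$. It is the only place where the sign of $t$ matters. Set $u_t=m^2s$. Multiplying \eqref{choice} by $\chi^2$ gives \eqref{fixed}. Let
$$
Q(\s^1,\s^2)=(R_{1,2}-u_t)^2.
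$$

\emph{Step 1: the interpolation.} Let $\bg,\bg'$ be standard Gaussian vectors in $\mathbb{R}^N$, independent of each other and of the disorder. Consider the pair of processes
$$
X_N^1(\s)+h\bg\cdot\s,\qquad X_N^2(\s)+h\bigl(s'\bg+\sqrt{1-s'^2}\,\bg'\bigr)\cdot\s,
$$
where $X_N^1,X_N^2$ have correlation $t'$. Let $(Y_0^1,Y_0^2)$ be such a pair with $(t',s')=(0,s)$, and let $(Y_1^1,Y_1^2)$ be an independent one with $(t',s')=(t,1)$. For $a\in[0,1]$, put $Y_a^j=\sqrt a\,Y_1^j+\sqrt{1-a}\,Y_0^j$. Let $\la\cdot\ra_a$ be the product Gibbs average with weight $\exp(Y_a^1(\s^1)+Y_a^2(\s^2))$, and define
$$
\phi(a,\gamma)=\frac1N\e\log\la e^{\gamma NQ}\ra_a,\qquad\gamma\geq0.
$$
We claim that
\begin{equation}\label{monotone}
\phi(1,\kappa)\leq\phi(0,2\kappa).
\end{equation}

The law of each $Y_a^j$ does not depend on $a$, so the normalization of $\la\cdot\ra_a$ contributes a constant to $\phi$. By \eqref{choice},
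$$
\frac1N\frac{d}{da}\e Y_a^1(\s^1)Y_a^2(\s^2)=t\xi(R_{1,2})+h^2(1-s)R_{1,2}=t\Delta(\s^1,\s^2)+\text{const},
$$
where $\Delta=\xi(R_{1,2})-\xi(u_t)-\xi'(u_t)(R_{1,2}-u_t)$ satisfies $|\Delta|\leq LQ/2$. Let $\la\cdot\ra_{a,\gamma}$ denote the average over two independent pairs $(\s^1,\s^2)$ and $(\bt^1,\bt^2)$, each drawn from $\la\cdot\ra_a$ tilted by $e^{\gamma NQ}$. For $0<a<1$, Gaussian integration by parts and direct differentiation give
\begin{equation}\label{derivatives}
\partial_a\phi=t\,\e\bigl\la\Delta(\s^1,\s^2)-\Delta(\s^1,\bt^2)\bigr\ra_{a,\gamma},\qquad
\partial_\gamma\phi=\e\bigl\la Q(\s^1,\s^2)\bigr\ra_{a,\gamma}.
\end{equation}

To control the mixed term, put $U=Q(\s^1,\s^2)+Q(\bt^1,\bt^2)$ and $U'=Q(\s^1,\bt^2)+Q(\bt^1,\s^2)$. Exchanging $\s^2$ and $\bt^2$ preserves the untilted product measure and exchanges $U$ and $U'$. Therefore
$$
2\bigl\la(U-U')e^{\gamma NU}\bigr\ra_{a,0}=\bigl\la(U-U')(e^{\gamma NU}-e^{\gamma NU'})\bigr\ra_{a,0}\geq0,
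$$
which says that $\la Q(\s^1,\bt^2)\ra_{a,\gamma}\leq\la Q(\s^1,\s^2)\ra_{a,\gamma}$. Now \eqref{derivatives} yields
$$
\partial_a\phi\leq L|t|\,\partial_\gamma\phi\leq\kappa\,\partial_\gamma\phi.
$$
So $a\mapsto\phi(a,(2-a)\kappa)$ is nonincreasing, and \eqref{monotone} follows.

\emph{Step 2: the endpoints.} Let $\bv,\bv'\in S_N$ be the orthogonal vectors obtained from $\bg,\bg'$ by the Gram--Schmidt procedure. Replacing $\bg,\bg'$ by $\bv,\bv'$ changes each Hamiltonian by at most
$$
|h|\sqrt N\bigl(\|\bg-\bv\|+\|\bg'-\bv'\|\bigr),
$$
whose expectation is $o(N)$ by the law of large numbers. Each side of \eqref{monotone} thus changes by $o(1)$, uniformly in $t\in I$. After the replacement, condition on $\bv,\bv'$. At $a=1$ both fields equal $h\bv$, so up to a rotation we have the original pair of systems. At $a=0$ we are in the setting of Lemma \ref{independent}, and $2\kappa=1/64$. Hence, for the original pair and uniformly in $t\in I$,
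$$
\e\log\la e^{\kappa NQ}\ra=o(N).
$$

\emph{Step 3: the tail bound.} The variable $\log\la e^{\kappa NQ}\ra$ is a difference of two variables to which \eqref{conc} applies with $V=4N\xi(1)$. For large $N$ it is therefore at most $\kappa\delta^2N/2$, except on an event of probability at most $4e^{-c'N}$, where $c'>0$ does not depend on $t$. By Markov's inequality under $\la\cdot\ra$,
\[
\sup_{t\in I}\nu_t(Q>\delta^2)\leq e^{-\kappa\delta^2N/2}+4e^{-c'N}.\qedhere
\]
\end{proof}

\section{Proofs of main results}

Let $\D$ be the open unit disc in $\mathbb{C}$. We need two classical facts about holomorphic functions on $\D$ that are bounded in modulus by $1$.

By Vitali's theorem, a sequence of such functions that converges on $I$ converges on all of $\D$ to a holomorphic function. By the two-constants theorem \cite[Section 4.3]{Ran}, for each $t\in(0,1)$ there is $\theta=\theta(t,I)\in(0,1)$ such that every such function $F$ satisfies
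\begin{equation}\label{two}
|F(t)|\leq\Bigl(\sup_I|F|\Bigr)^{\theta}.
\end{equation}
Indeed, let $w$ be harmonic on $\D\setminus I$, with boundary values $1$ on $I$ and $0$ on the unit circle. The maximum principle gives $\log|F|\leq w\log\sup_I|F|$, so we may take $\theta=w(t)$.

The following proposition determines $u^*$.

\begin{Proposition}\label{holomorphic}
For all $N\geq1$ and integers $j\geq0$, the map $t\mapsto\nu_t(R_{1,2}^j)$ on $(-1,1)$ extends to a holomorphic function $A_{N,j}$ on $\D$ with $|A_{N,j}|\leq1$. As $N\to\infty$, we have $A_{N,1}(t)\to u_t$ uniformly on $I$, and $A_{N,1}$ converges on $\D$ to a holomorphic function $A$. Moreover, $A(t)\in[0,1)$ for $0<t<1$.
\end{Proposition}

\begin{proof}
The random tensor $B(X_N)=\int(\s/\sqrt N)^{\otimes j}dG_N(\s)$ has Euclidean norm at most $1$, and $\la R_{1,2}^j\ra=B(X_N^1)\cdot B(X_N^2)$. Let $B=\sum_{n\geq0}B_n$ be its Hermite (Wiener chaos) expansion. By Mehler's formula \cite[Chapter 4]{Jan}, for $t\in[-1,1]$,
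$$
\nu_t(R_{1,2}^j)=\sum_{n\geq0}t^n\,\e\|B_n\|^2.
$$
The coefficients are nonnegative and sum to at most $1$, so this series defines $A_{N,j}$.

The uniform convergence on $I$ follows from Proposition \ref{negative}, and Vitali's theorem gives the limit $A$. Clearly $|A|\leq1$ on $\D$ and $A\geq0$ on $[0,1)$. If $A(t)=1$ for some $t\in(0,1)$, then $A\equiv1$ by the maximum principle. In that case \eqref{fixed} at $0$ and at $-t_0$ gives $\chi^2h^2=1$ and $\chi^2\xi'(1)=0$. This is impossible because $\xi'(1)>0$.
\end{proof}

From now on, fix $t\in(0,1)$ and put $u^*=A(t)$.

\begin{proof}[Proof of Theorem \ref{thm2}]
Take $\theta$ from \eqref{two}, choose $\delta\in(0,1)$ with $\delta^\theta\leq\varepsilon/8$, and take $c$ from Proposition \ref{negative}. Put
$$
k=\Bigl\lfloor\frac{cN}{2\log(1/\delta)}\Bigr\rfloor,
$$
so that $e^{-cN}\leq\delta^{2k}$. The function
$$
F(z)=4^{-k}\sum_{j=0}^{2k}\binom{2k}{j}A_{N,j}(z)\bigl(-A_{N,1}(z)\bigr)^{2k-j}
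$$
is holomorphic on $\D$ with $|F|\leq1$. At real points it is a centered moment:
$$
F(r)=\nu_r\biggl(\Bigl(\frac{R_{1,2}-A_{N,1}(r)}2\Bigr)^{2k}\biggr),\qquad-1<r<1.
$$
For large $N$, we have $|A_{N,1}(r)-u_r|\leq\delta$ for all $r\in I$. Proposition \ref{negative} then gives
$$
0\leq F(r)\leq\delta^{2k}+e^{-cN}\leq2\delta^{2k},\qquad r\in I.
$$
By \eqref{two}, $F(t)\leq2\delta^{2k\theta}$. For large $N$ we also have $|A_{N,1}(t)-u^*|\leq\varepsilon/2$, so Markov's inequality yields
$$
\nu_t\bigl(|R_{1,2}-u^*|>\varepsilon\bigr)\leq\Bigl(\frac4\varepsilon\Bigr)^{2k}F(t)\leq2\cdot4^{-k}.
$$
Since $k$ grows linearly in $N$, this is the required bound for large $N$. Enlarging $K$ covers the remaining values of $N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
Let $u\neq u^*$ and $0<\alpha\leq\varepsilon:=|u-u^*|/2$. By Jensen's inequality and Theorem \ref{thm2},
$$
p_{N,u,\alpha}-2p_N(h)=\frac1N\e\log\la\mathbf{1}_{\{|R_{1,2}-u|<\alpha\}}\ra\leq\frac1N\log\nu_t\bigl(|R_{1,2}-u^*|>\varepsilon\bigr)\leq\frac{\log K}N-\frac1K.
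$$
The constant $K$ does not depend on $N$ or $\alpha$, so \eqref{cs} finishes the proof.
\end{proof}

\begin{Remark}
The description of $u^*$ in \cite{CHHS} is not needed above, but its main features follow quickly. If $h=0$, then $A$ vanishes on $I$, so $u^*=0$. If $h\neq0$, then $u^*\geq A(0)=\chi^2h^2>0$. Here the first inequality holds because each $A_{N,1}$ is nondecreasing on $[0,1)$, and $\chi>0$ because the concave function $P$ is unbounded above.

By Schoenberg's theorem \cite{Sch}, a continuous function $\xi$ that defines a covariance on $S_N$ for every $N$ is a power series with nonnegative summable coefficients. The identity theorem therefore extends \eqref{fixed} from $I$ to $\D$, and
$$
u^*=\chi^2\bigl(h^2+t\xi'(u^*)\bigr).
$$
Suppose that $h\neq0$ and that $(x,b)$ attains the infimum in \eqref{cs}. The convex function $p$ is touched from above at $h$ both by the parabola in \eqref{parabola} and by $\mathcal{P}(x,b)$, viewed as a function of the field. Their slopes must agree, so $\chi=1/(b-d(0))$. This is the equation for $u^*$ in \cite[Proposition 3.1]{CHHS}.
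\end{Remark}

\end{document}
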